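# Robust Multicategory Support Matrix Machines: The DC Algorithm Remains PSPACE-Hard Under Every Small Perturbation of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers with truncated hinge losses are usually computed by the difference-of-convex algorithm (DCA). For several other local methods, a little noise in the input is known to remove all slow instances. We show that this fails for the robust multicategory support matrix machine when the number of classes grows and the regularization and proximal parameters are inverse-polynomially small. We construct training sets on which the inexact proximal DCA, started at zero and run without a stopping test, changes its set of truncated terms exponentially many times in a power of the sample size. Predicting one label of its limiting classifier is PSPACE-hard. Both statements hold for every perturbation of the data within an inverse-polynomial radius. They also hold for all subproblem errors allowed by a tolerance $\delta_0/(t+1)$ with inverse-polynomially small $\delta_0$. In particular, they survive Gaussian noise on all entries. The reason is that the classes share their support matrices, which creates exact zeros that small perturbations cannot remove. In contrast, if the convex corner of the hinge is rounded and the nuclear-norm weight is small, Gaussian noise makes the number of changes polynomial with high probability.

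**Keywords** Angle-based classifiers; DC algorithm; PSPACE-hardness; Smoothed analysis; Truncated hinge loss

## 1 Introduction

Truncating the hinge loss limits the influence of outliers, at the price of a nonconvex training problem [5, 14]. Zhang et al. [15] combined truncation with angle-based multicategory classification. Qian et al. [11] carried this model to matrix data, obtaining the *Robust Multicategory Support Matrix Machine* (RMSMM), and solved it by an inexact proximal DCA. Since the objective can have many local minimizers, the classifier is in effect defined by the algorithm. It is therefore natural to ask how long DCA takes to decide which loss terms to truncate, and whether its answer can be obtained faster.

Existing theory leaves these questions open. Exact DCA terminates on such polyhedral DC programs because there are finitely many subproblems [10], but their number is exponential. The sharp rates in [1, 7] concern approximate stationarity. They do not say when the truncated set settles, or whether an approximately stationary iterate is close to the limit.

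The usual explanation for the practical speed of local methods is smoothed analysis [13], in which the input receives a small random perturbation. For example, computing the output of the $k$-means method is PSPACE-complete [12], yet the method takes polynomial expected time once all coordinates receive Gaussian noise [3]. Local search for maximum cut is likewise polynomial when all weights of the complete graph are perturbed [2].

The closest negative result is due to Christ and Yannakakis [4]. They proved a stretched-exponential lower bound for policy iteration that survives all small perturbations of the *nonzero* parameters. Michel and Scott [8] obtained long executions of 3-FLIP on sparse graphs with random weights. Both settings preserve the zeros of the input. Measurement noise in a classification problem affects every entry.

**Our approach and contribution:** We prove that, with many classes and small regularization, both the long running time of DCA and the PSPACE-hardness of its output survive arbitrary small perturbations of all entries (Theorem 1). The starting point is the point $\mathbf M^0=0$ used in [11], so it is not adapted to the noise. The subproblems may be solved inexactly, with polynomially decreasing tolerances. Unless PSPACE = BPP, no algorithm can reproduce the predictions of the limiting classifier in smoothed polynomial time (Corollary 1). We know of no earlier example of a standard optimization method whose PSPACE-hardness survives Gaussian perturbation of every data entry.

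The proof rests on two ideas.

- One observation can lie on the margins of many classes at once. If we use the perturbed observations themselves as coordinates, each class depends on only a few designated variables, with no error at all. A dense perturbation of the data thus becomes a sparse perturbation of a circuit.
- The remaining errors are still exponentially larger than the signals in a slow computation. We make DCA measure and cancel them itself. It alternates between calibrating a slow clock and using that clock to wait until the subproblem errors permit a finer calibration.

The calibration adapts successive approximation from analog-to-digital conversion. Driving a computation by an exponential clock inside a descent process is an idea from the theory of Hopfield networks [9].

We also show that the convex corner of the hinge is essential. After it is rounded, the smoothed number of changes is polynomial, including in the number of classes, provided the nuclear-norm weight is small (Theorem 2).

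**Paper organization:** Section 2 reviews the model and the algorithm. Section 3 proves the hardness theorem, and Section 4 treats the rounded hinge. Section 5 discusses the scope of the results. The remaining proofs are in the appendix.

**Notation:** We write $[a]_+=\max\{a,0\}$, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_1$ for the sum of the absolute entries. We identify $\mathbb R^{p\times q}$ with $\mathbb R^d$, where $d=pq$, and denote the indicator function by $\mathbb I(\cdot)$.

## 2 Methodology

### 2.1 Review of the Robust Multicategory SMM

The training set consists of $\mathbf X_i\in\mathbb R^{p\times q}$ and $y_i\in\{1,\dots,K\}$ for $i=1,\dots,N$. The matrices enter as given, without centering. Let $\mathbf w_1,\dots,\mathbf w_K\in\mathbb R^{K-1}$ be the unit vertices of a centered regular simplex. For $\mathbf M=(\mathbf M_1,\dots,\mathbf M_{K-1})$, define the class matrices and scores

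$$\mathbf B_k=\sum_{j=1}^{K-1}w_{kj}\mathbf M_j,\qquad u_{ik}=\langle \mathbf B_k,\mathbf X_i\rangle .$$

The predicted class is the one with the largest score. The map $\mathbf M\mapsto(\mathbf B_k)$ is a linear bijection onto $\{\sum_k\mathbf B_k=0\}$, and $\sum_k\|\mathbf B_k\|_F^2=\frac K{K-1}\|\mathbf M\|_F^2$.

We use the loss parameters $\gamma=1/2$ and $s=-1/(K-1)$ from the simulations in [11]. The RMSMM objective is then $F=\Phi-\Psi$, where

$$
\begin{aligned}
\Phi(\mathbf M)&=\frac1{2N}\sum_{i=1}^N\Big\{[K-1-u_{iy_i}]_++\sum_{k\ne y_i}[1+u_{ik}]_+\Big\}+\lambda\sum_{j=1}^{K-1}\Big(\tfrac12\|\mathbf M_j\|_F^2+\tau\|\mathbf M_j\|_*\Big),\\
\Psi(\mathbf M)&=\frac1{2N}\sum_{i=1}^N\Big\{[-1-u_{iy_i}]_++\sum_{k\ne y_i}\big[u_{ik}-\tfrac1{K-1}\big]_+\Big\},
\end{aligned}\tag{1}
$$

with $\lambda>0$ and $\tau\ge0$.

### 2.2 The Inexact Proximal DCA Scheme

A pair $(i,k)$ is *truncated* if its term in $\Psi$ is positive. The set of truncated pairs is the *pattern* at $\mathbf M$. Let $\mathbf G^t\in\partial\Psi(\mathbf M^t)$ be the sum of the gradients of the positive terms, so that a term exactly at its kink contributes zero. Put

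$$\tilde F_t(\mathbf M)=\Phi(\mathbf M)-\langle\mathbf G^t,\mathbf M\rangle+\frac{\rho_t}2\|\mathbf M-\mathbf M^t\|_F^2,\qquad \overline{\mathbf M}^{t+1}=\arg\min\tilde F_t ,$$

where $\rho_t\ge 0$. Following [11, Eqs. (12)–(13)], a *DCA sequence* is any sequence with

$$\mathbf M^0=0,\qquad \tilde F_t(\mathbf M^{t+1})-\tilde F_t(\overline{\mathbf M}^{t+1})\le\delta_t^2/2 .\tag{2}$$

Standard DCA is the case $\rho_t=\delta_t=0$. The tolerances in [11] decay like $(t+1)^{-\alpha}$ with $\alpha>1$.

## 3 Hardness of the Optimization Algorithm

**Theorem 1** *For every language $\mathcal L$ in PSPACE there is a constant $C$ with the following property. From a word $\omega$ of length $n\ge2$, one can compute in polynomial time integers $N,K,p\le n^C$, labels $y_1,\dots,y_N$, a class $k^*$, and rational $p\times p$ matrices $\bar{\mathbf X}_0,\bar{\mathbf X}_1,\dots,\bar{\mathbf X}_N$ of Frobenius norm at most one. Suppose that*

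$$\max_{0\le i\le N}\|\mathbf X_i-\bar{\mathbf X}_i\|_F,\quad\lambda,\quad\lambda\tau,\quad\sup_t\rho_t,\quad\sup_t\,(t+1)\delta_t\tag{3}$$

*are all at most $n^{-C}$. Then every DCA sequence for $\{(\mathbf X_i,y_i)\}_{i=1}^N$ satisfies the following.*

1. *Its pattern changes at least $2^n$ times.*
2. *It converges to a strict local minimizer $\mathbf M^\infty$ of $F$.*
3. *The classifier $\mathbf M^\infty$ assigns the test matrix $\mathbf X_0$ to class $k^*$ if and only if $\omega\in\mathcal L$.*

**Corollary 1** *There is a constant $C'$ such that, if independent $\mathcal N(0,\sigma^2)$ noise with $\sigma\le n^{-C'}$ is added to every entry of these matrices, then the conclusions of Theorem 1 hold with probability at least $1-2^{-n}$.*

*Consequently, suppose that a randomized algorithm, for every Gaussian-perturbed training set and test matrix, returns the label predicted by the limit of standard DCA with probability at least $2/3$ over its coins and the noise. If it runs in time polynomial in the input size, $1/\lambda$ and $1/\sigma$, then PSPACE = BPP.*

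We first build a slow switching network that tolerates sparse errors. We then show that DCA executes it.

### 3.1 Switching Networks

A *network* has $\nu$ nodes, each designated *coarse* or *fine*. It is specified by rational vectors $a,b\in[-1,1]^\nu$ and rational matrices $A,W$. We require that $W$ have zero diagonal, that $A_{il}\neq0$ only if $i$ is fine and $l$ is coarse, and that

$$\sum_i\big(|A_{il}|+|W_{il}|\big)\le\tfrac14\quad\text{for every }l.\tag{4}$$

A state $z\in\{0,1\}^\nu$ determines *gaps* $g$, *positions* $x$ and *fields* $h$ by

$$g=a+Ax,\qquad x_i=z_ig_i,\qquad h=b+(I+W)x .\tag{5}$$

These equations are solved first for the coarse nodes and then for the fine ones. Node $i$ is *on* if $z_i=1$.

An *$\varepsilon$-distortion* makes the following changes, which do not depend on the state.

- Each entry of $a$ and $b$ changes by at most $\varepsilon$.
- Each entry of $A$ and $I+W$ is multiplied by a factor in $[1-\varepsilon,1+\varepsilon]$.
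- For fine nodes, $x_i=(z_i+\beta_i)g_i$, where $|\beta_i|\le\varepsilon$.

A *run* of a distortion is any sequence with $z(0)=0$ and

$$z_i(t+1)=\mathbb I\big(h_i(z(t))+\mathrm{err}_i(t)>0\big),\qquad|\mathrm{err}_i(t)|\le\varepsilon/(t+1)^2 .\tag{6}$$

Thus the weights suffer relative errors, while the constants $a$ and $b$ suffer absolute errors.

### 3.2 A Self-Calibrating Network

Fix $\mathcal L$, and put $Q=10^3$ and $\Lambda=Q^2$. The first lemma supplies the ideal computation. Its weights are bounded, but the sizes $D_i$ of its nodes are exponentially spread.

**Lemma 1** *There is a constant $\eta\in(0,1)$ such that, from $\omega$, one can compute in polynomial time threshold systems $\mathcal T_1,\dots,\mathcal T_L$, with $L\ge n$, of the form*

$$z_i(t+1)=\mathbb I\Big(z_i(t)+\theta_i+\sum_{l\ne i}\psi_{il}z_l(t)>0\Big),\qquad z(0)=0,\tag{7}$$

*together with sizes $D_i>0$. Each has at most $\nu_0=\mathrm{poly}(n)$ nodes. With $D_*=1/(100\nu_0)$, the system $\mathcal T_j$ satisfies:*

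*(a) $|\theta_i|\le4$ and $|\psi_{il}|\le3$. In every state, the expression compared with zero in (7) has absolute value at least $\eta/2$.*

*(b) $\sum_i|\psi_{il}|D_i\le D_l/50$ and $\Lambda^{-j-2}D_*/\nu_0\le D_l\le D_*$ for all $l$.*

*(c) The state is eventually constant. A node* end*, of size at least $D_*/\Lambda$, first turns on after at least $Q^j$ changes of state, and stays on.*

*(d) If $j=L$, a node* acc *of size $D_*$ is eventually on if and only if $\omega\in\mathcal L$.*

Inverse-polynomial errors in the constants would overwhelm the small nodes. The next lemma removes this obstacle.

**Lemma 2** *From $\omega$ one can compute in polynomial time a network and $\varepsilon=1/\mathrm{poly}(n)$ such that every run of every $\varepsilon$-distortion has these properties.*

*(a) All gaps stay positive, and the state changes at least $2^n$ times.*

*(b) The run is eventually constant. Its final fields are nonzero, and are positive exactly at the nodes that are on.*

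*(c) A designated node* acc *has final position within $D_*/4$ of $D_*\,\mathbb I(\omega\in\mathcal L)$.*

Both lemmas are proved in the appendix.

### 3.3 From Networks to Training Sets

The following lemma is where the multicategory structure is used.

**Lemma 3** *Let $0<\varepsilon<1/100$, and consider a network whose gaps stay positive along every run of every $\varepsilon$-distortion. Let $Z$ be its bit length plus $1/\varepsilon$. In time $\mathrm{poly}(Z)$ one can construct a training set of square matrices of norm at most one, and a number $\sigma_0=1/\mathrm{poly}(Z)$, with the following property.*

*If the quantities in (3) are at most $\sigma_0$, then every DCA sequence follows a run $z(t)$ of some $\varepsilon$-distortion. More precisely, each node $i$ has a designated pair that is truncated at $\mathbf M^t$ exactly when $z_i(t)=1$.*

*Proof* In this proof, "poly" denotes polynomials in $Z$ that do not depend on $\sigma_0$.

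**Step 1: a circuit.** For each node $i$, introduce five gates:

- a gap adder, whose output $g_i$ is $a_i$ plus the sum of its inputs;
- an actuator, with input $g_i$ and output $o_i$;
- a splitter, which copies $o_i$;
- a field adder, whose output $h_i$ is $b_i$ plus the sum of its inputs;
- a comparator, with input $h_i$ and no output.

For each nonzero entry $(i,l)$ of $A$ or $I+W$, connect the splitter of $l$ to the corresponding adder of $i$ through a separate chain of multipliers. Their gains have absolute values in $[1/2,1]$, and their product is the entry. If $o_i=z_ig_i$, this acyclic circuit computes (5).

Adders, splitters and multipliers are called *linear gates*. In a linear gate, every output depends on every input with a gain of absolute value at least $1/2$.

Let $m$ be the number of wires, so that $4\nu\le m\le\mathrm{poly}$. Each wire $\iota$ has a value $\chi_\iota$, a tail gate and a head gate. By (4), the wire values in any state are at most $3\nu$ in absolute value. We work in the region $|\chi_\iota|\le4\nu$.

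Assign one class to each gate, and add one further class, the *sink*. Then $K-1\ge5\nu$.

**Step 2: shared observations.** Use one coordinate per wire and $J$ *anchor* coordinates per class, where $J=\mathrm{poly}$ is chosen below. Add spare anchors, assigned to any class, to make $d$ a perfect square. Let $\mathbf E_\iota$ be the unit matrix of coordinate $\iota$.

For every coordinate, include the *basis observation* $\mathbf E_\iota$. Its label is the tail class for a wire and the assigned class for an anchor. For every anchor, also include $-\varsigma\mathbf E_\iota$ with the same label, where $\varsigma=1/(2(K-1))$.

Given wire values $\chi$, prescribe the scores of the basis observations as follows.

| Basis observation | Own class | Head class | Every other class |
|---|---|---|---|
| anchor | $K-1$ | not applicable | $-1$ |
| wire $\iota$ | $K-1+2m+\chi_\iota$ | $-1-2m-\chi_\iota$ | $-1$ |

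For small $\sigma_0$, the perturbed basis observations still form a basis of $\mathbb R^d$. The table therefore determines class matrices $\mathbf B_k(\chi)$. They sum to zero because the scores of each basis observation do. The key fact is:

$$\mathbf B_k(\chi)\ \text{depends only on the wires incident to gate }k,\ \text{whatever the perturbation.}\tag{8}$$

**Step 3: private observations.** Let $f(\chi)$ be an affine function of the wires incident to gate $k$, with slopes at most $1/8$ in absolute value and $|f(0)|\le K$. We construct an observation with label $k$ whose unperturbed own score is $f(\chi)$.

Its wire entries are the slopes of $f$, with the sign reversed on incoming wires. Let $\bar{\mathbf E}_l$ be the average of the $J$ anchor matrices of class $l$. If $\sum_lc_l=0$, adding $K^{-1}\sum_lc_l\bar{\mathbf E}_l$ adds $c_l$ to the score of class $l$. Choose $c$ so that, at $\chi=0$, the own score is $f(0)$, all other gates have score $-m^2$, and the sink has score $(K-2)m^2-f(0)$.

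Throughout our region, the other gates then have scores below $-2$ and incur no loss, while the sink has score above $2$. The numbers $c_l$ are bounded by a polynomial independent of $J$. For large $J$, the observation therefore has norm at most one.

Put $\kappa_1=1/(128m)$, $\kappa_2=\kappa_1/(4m^2)$ and $H=(K-1)/2$. For an output of a linear gate, let $\xi$ be that output minus the value prescribed by the gate. Include the following private observations. The last column gives the own-class term of $2N\tilde F_t$, up to a constant.

| Purpose | Own score | Term |
|---|---|---|
| wire $\iota$, tail class | $H-\chi_\iota/8$ | $\chi_\iota/8$ |
| wire $\iota$, head class | $H+\chi_\iota/8$ | $-\chi_\iota/8$ |
| linear output, stop | $K-1-\kappa_1\xi$ | $\kappa_1[\xi]_+$ |
| linear output, slope | $H+\kappa_1\xi/2$ | $-\kappa_1\xi/2$ |
| actuator, lower stop | $K-1+\kappa_2o_i$ | $\kappa_2[-o_i]_+$ |
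| actuator, upper stop | $K-1-\kappa_2(o_i-g_i)$ | $\kappa_2[o_i-g_i]_+$ |
| actuator, slope | $H+\kappa_2o_i/2$ | $-\kappa_2o_i/2$ |
| comparator | $-1-\kappa_2h_i$ | $\kappa_2(1-z_i)h_i$ |

Here $z_i$ indicates whether the own-class pair of comparator $i$ is truncated at $\mathbf M^t$. This is the designated pair. There are at most $5m$ private observations.

**Step 4: the perturbed circuit is a distortion.** Fix the perturbed data and a state $z$. Determine $\chi$ by requiring own score exactly $K-1$ for every linear stop, for the lower stop when $z_i=0$, and for the upper stop when $z_i=1$. Let $\mathbf M(z)$ be the point with class matrices $\mathbf B_k(\chi)$.

By (8), each of these equations involves only the wires of one gate. Its coefficients are within $\sigma_0\,\mathrm{poly}$ of the unperturbed ones. Solving the equations of a linear gate for its outputs therefore changes its gains and constants by at most $\sigma_0\,\mathrm{poly}$. Since all gains have absolute value at least $1/2$, these are small *relative* errors. They remain small relative errors along each chain of multipliers.

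For an actuator, the two stops give a lower and an upper value of $o_i$, both affine in its single input. Define the distorted gap $g_i$ to be their difference. The lower value can then be written as $\beta_ig_i+c_i'$, with $|\beta_i|,|c_i'|\le\sigma_0\,\mathrm{poly}$. For a coarse node it is constant, and we take $\beta_i=0$. Thus

$$x_i:=o_i-c_i'=(z_i+\beta_i)g_i .$$

Define the distorted field by $h_i=(-1-u)/\kappa_2$, where $u$ is the comparator's own score. Absorb all constant errors into $a$ and $b$. For small $\sigma_0$ we obtain one $\varepsilon$-distortion, valid for all $z$, and $\chi$ stays in our region. Also, $\|\mathbf M(z)\|_F\le\mathrm{poly}$.

**Step 5: $\mathbf M(z)$ solves the subproblem.** Suppose that the gaps in state $z$ are positive, and that $\mathbf M^t$ is zero or within distance one of some $\mathbf M(z')$. Suppose also that the pattern at $\mathbf M^t$ consists of the designated pairs with $z_i=1$, together with either all or none of the sink pairs of the private observations. We claim that

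$$\tilde F_t(\mathbf M)-\tilde F_t(\mathbf M(z))\ge\|\mathbf M-\mathbf M(z)\|_F/\mathrm{poly}\quad\text{for all }\mathbf M.\tag{9}$$

At $\mathbf M(z)$, the hinges at their corners are exactly those prescribed in Steps 2 and 4. The unused stop of each actuator is in its zero region, because the gap is positive. Every other hinge is strictly on its intended side.

We bound the directional derivative of the loss part of $2N\tilde F_t$ for this configuration of hinges, first using the unperturbed observations as coefficients. Let $v=(v_{\iota k})$ be a direction for the class matrices, so that $\sum_kv_{\iota k}=0$. Write $v^{\rm a}$ for its anchor entries, $v^{\rm t}$ for its wire entries in tail classes, and $v^{\rm o}$ for its wire entries in non-incident classes. These determine $v$.

*Anchors.* The two observations of an anchor $\iota$ with label $y$ contribute

$$[-v_{\iota y}]_++\varsigma v_{\iota y}+\sum_{k\ne y}\big([v_{\iota k}]_+-\varsigma v_{\iota k}\big)\ \ge\ \varsigma\sum_k|v_{\iota k}| .$$

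The anchor entries of all private observations change the derivative by at most $\mathrm{poly}\cdot J^{-1}\|v^{\rm a}\|_1$, where the polynomial is independent of $J$. Choose $J$ to make this at most $\varsigma\|v^{\rm a}\|_1/2$.

*Wires.* The basis observation and the two private observations of wire $\iota$ contribute

$$\sum_{k\text{ not incident}}[v_{\iota k}]_++\frac{v_{\iota,\rm tail}+v_{\iota,\rm head}}8=\sum_{k\text{ not incident}}\Big([v_{\iota k}]_+-\frac{v_{\iota k}}8\Big).$$

If the sink pairs are not truncated, there is an extra term $-v_{\iota,\rm sink}/4$. In both cases the total over all wires is at least $\|v^{\rm o}\|_1/8$.

*Gates.* In the remaining terms, replace $-v_{\iota,\rm head}$ by $v_{\iota,\rm tail}$ and discard any sink terms. This costs at most $8m\kappa_1\|v^{\rm o}\|_1=\|v^{\rm o}\|_1/16$. What remains is the derivative of the last six rows of the table in the direction $\dot\chi=v^{\rm t}$.

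Use as coordinates the changes $\dot\xi$ of the linear residuals, together with $\dot\xi_i=\dot o_i-z_i\dot g_i$ for the actuators. This change of coordinates is triangular. Between two wires there are at most $m$ directed paths, each of gain at most one in absolute value. Hence $\|\dot\chi\|_1\le m^2\|\dot\xi\|_1$.

Each linear output contributes $\kappa_1|\dot\xi|/2$. The actuator slopes and the comparators contribute $\kappa_2$ times the linear form

$$\sum_i\big((1-z_i)\dot h_i-\dot o_i/2\big).$$

In this form, the coefficient of a linear residual is at most $m^2$ in absolute value. If $\dot\xi_i=1$ and all other residual changes vanish, then $\dot o_i=1$, $\dot o_l=z_lA_{li}$ for $l\ne i$, and $\dot h=(I+W)\dot o$. By (4), the coefficient of $\dot\xi_i$ is therefore within $1/4$ of $1/2-z_i$.

The active stop adds $\kappa_2[-\dot\xi_i]_+$ if $z_i=0$, and $\kappa_2[\dot\xi_i]_+$ if $z_i=1$. So the gates contribute at least $\kappa_2\|\dot\xi\|_1/4$.

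Altogether, the derivative is at least

$$\frac\varsigma2\|v^{\rm a}\|_1+\frac1{16}\|v^{\rm o}\|_1+\frac{\kappa_2}{4m^2}\|v^{\rm t}\|_1\ \ge\ \|v\|_1/\mathrm{poly}.$$

Restoring the perturbed coefficients, the penalty and the proximal term changes it by at most $\sigma_0\,\mathrm{poly}\,\|v\|_1$. For small $\sigma_0$, convexity gives (9).

**Step 6: induction.** Nothing is truncated at $\mathbf M^0=0$, so Step 5 applies with $z(0)=0$. Whenever it applies at time $t$, (2) and (9) give

$$\|\mathbf M^{t+1}-\mathbf M(z(t))\|_F\le\mathrm{poly}\cdot\delta_t^2 .\tag{10}$$

At $\mathbf M(z(t))$, every non-designated score is at least $\varsigma/2$ from its truncation threshold. Among these pairs, exactly the sink pairs of the private observations are truncated. By (10), the same pairs are truncated at $\mathbf M^{t+1}$, and the designated pairs follow (6).

The states obtained so far are thus the beginning of a run. Their gaps are positive by assumption, and Step 5 applies again. □

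### 3.4 The Overall Construction

*Proof of Theorem 1* Apply Lemma 3 to the network of Lemma 2. Part 1 is immediate.

Let $z^\infty$ be the final state. By (10), $\mathbf M^t\to\mathbf M^\infty:=\mathbf M(z^\infty)$. By Lemma 2(b) and Step 6, $\Psi$ is affine near $\mathbf M^\infty$, and its gradient there is that of the final pattern. Applying (9) with $\rho_t=0$ proves part 2.

Let $k^*$ be the actuator class of *acc*. Using the anchors as in Step 3, construct $\bar{\mathbf X}_0$ with score $m^2+(o_{\rm acc}-D_*/2)/8$ in class $k^*$, score $m^2$ in the sink, and equal negative scores in the other classes at $\chi=0$. For large $J$ its norm is at most one. By Lemma 2(c), class $k^*$ wins if $\omega\in\mathcal L$, and the sink wins otherwise. The winning margin is inverse-polynomial, so it survives the perturbation when $C$ is large. This proves part 3. □

*Proof of Corollary 1* A $p\times p$ Gaussian noise matrix has Frobenius norm above $\sigma(p+r)$ with probability at most $e^{-r^2/2}$. A union bound gives the first assertion.

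For the second, take a PSPACE-complete language $\mathcal L$, and set $\lambda=n^{-C}$, $\tau=0$ and $\sigma=n^{-C'}$. Construct the data, sample the noise to the polynomial precision that the algorithm reads, and compare its answer with $k^*$. This decides $\mathcal L$ with bounded error in polynomial time. □

## 4 Smoothed Properties of the Rounded Hinge

The construction needs scores that rest exactly on the margin. We now replace $[\cdot]_+$ in $\Phi$, but not in $\Psi$, by a convex function $\varphi$ such that

$$[u]_+\le\varphi(u)\le[u]_++1\quad\text{and}\quad\varphi'\text{ is }(1/\vartheta)\text{-Lipschitz}.$$

Rounding the corner quadratically over an interval of length $\vartheta\le1$ gives an example.

**Theorem 2** *Let $\sigma,\lambda,\pi\in(0,1]$. Obtain $\mathbf X_i$ by adding independent $\mathcal N(0,\sigma^2)$ entries to any matrix of Frobenius norm at most one. Suppose that $\rho_t\le1$, $\delta_t\le1/(t+1)$, and*

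$$\lambda\tau\le\frac{\sigma\pi}{48N(5N)^4\sqrt{Kd}} .$$

*Then, with probability at least $1-\pi$, every DCA sequence for the rounded objective changes its pattern at most $\mathrm{poly}(N,K,d,1/\sigma,1/\lambda,1/\vartheta,1/\pi)$ times.*

The proof, given in the appendix, uses a general-position argument in the spirit of [3]. With $\tau=0$ and suitable inverse-polynomial $\lambda$ and $\sigma$, Theorems 1 and 2 apply to the same noisy data. On those data, rounding over any inverse-polynomial width reduces the number of changes from at least $2^n$ to $\mathrm{poly}(n)$.

## 5 Concluding Remarks

Small noise in the observations does not by itself make DCA efficient for robust multicategory classification. Shared margin constraints preserve exact sparsity, and the algorithm can use that sparsity to cancel the remaining noise.

Theorem 1 has three limitations. First, it requires a growing number of classes and small regularization, and gives no bound for fixed $K$. Second, it concerns the limit of the iteration. A step-length test such as the one in [11] may stop much earlier, although Corollary 1 shows that, unless PSPACE = BPP, no polynomial-time stopping rule can guarantee the predictions of the limit. Third, it does not show that finding *some* local minimizer by another method is hard.

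## A Appendix: Proofs of Technical Results

### A.1 Proof of Lemma 1: A clock and a tape

Encode a polynomial-space machine for $\mathcal L$ as a cellular automaton with a fixed alphabet $\Sigma$, a rule $\phi:\Sigma^3\to\Sigma$, and a cyclic tape of polynomial length $\ell_0$. Arrange that cell 1 shows the symbol "yes" at some time exactly when $\omega\in\mathcal L$. Choose $L\ge n$, polynomial in $n$, with $Q^L>|\Sigma|^{\ell_0}$. Put

$$\eta=\frac1{100\Lambda(Q+3|\Sigma|^3)} .$$

We identify nodes with their states. Each node updates by

$$z'=\mathbb I(z+\eta\cdot\text{trigger}-3\cdot\text{reset}>0).$$

The system $\mathcal T_j$ has clock levels $0,\dots,j$. Level 0 consists of a node $e_0$. Level $\ell\ge1$ consists of $c_{\ell,1},\dots,c_{\ell,Q}$ and $c'_{\ell,1},\dots,c'_{\ell,Q-1}$. Write

$$e_\ell=c_{\ell,Q},\qquad c'_{\ell,0}\equiv1,\qquad R_\ell=\sum_{\ell'>\ell}\sum_{r=1}^{Q-1}(c_{\ell',r}-c'_{\ell',r}).$$

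The full list of nodes follows. Here $r$ ranges over tape cells in the rows for $U$ and $V$, with $\alpha\in\Sigma$ and $\boldsymbol\alpha\in\Sigma^3$.

| Node | Trigger | Reset |
|---|---|---|
| $e_0$ | $1/2$ | $R_0$ |
| $c_{\ell,r}$ | $e_{\ell-1}+c'_{\ell,r-1}-3/2$ | $R_\ell$ |
| $c'_{\ell,r}$ | $c_{\ell,r}-1/2$ | $R_\ell$ |
| start | $1/2$ | $0$ |
| $U_{r,\alpha}$ | $\sum_{\phi(\boldsymbol\alpha)=\alpha}V_{r,\boldsymbol\alpha}+(1-\text{start})\,\mathbb I(\text{cell }r\text{ starts as }\alpha)-1/2$ | $e_0$ |
| $V_{r,\boldsymbol\alpha}$ | $U_{r-1,\alpha_1}+U_{r,\alpha_2}+U_{r+1,\alpha_3}-5/2$ | $1-e_0$ |
| $f_0$ | $U_{1,\rm yes}-1/2$ | $0$ |
| $f_r$, $1\le r\le r^*$ | $f_{r-1}-1/2$ | $0$ |

Let $n_0$ be the number of tape nodes $U,V$, and let $r^*$ be the least integer with $\Lambda^{r^*}\ge n_0\Lambda^{j+1}$. Set $\text{end}=e_j$ and $\text{acc}=f_{r^*}$.

Resets are integers, and triggers are odd multiples of $1/2$ with $\eta|\text{trigger}|<1/2$. This gives (a). A positive reset switches a node off. With zero reset, a node that is on stays on, and a node that is off turns on exactly when its trigger is positive.

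Put $D=D_*\Lambda^{-r^*}$. Give size $D$ to tape nodes, $\Lambda^rD$ to $f_r$, $n_0\Lambda D$ to start, and $n_0\Lambda^{\ell+1}D$ to the nodes of level $\ell$. In $\sum_i|\psi_{il}|D_i/D_l$, reset edges contribute at most $6Q/(\Lambda-1)$. Every node other than start has at most $Q+3|\Sigma|^3$ trigger edges, each to a node at most $\Lambda$ times larger, so these contribute at most $1/100$. The edges from start contribute at most $\eta/\Lambda$. This gives (b).

We claim that if levels $0,\dots,\ell$ begin off and receive no reset from above, then $e_\ell$ first turns on at a finite time $T_\ell$. At that time all these levels are on, and $e_0$ has passed through $Q^\ell$ off-phases, each followed by an on-phase.

This holds for $\ell=0$ with $T_0=1$. For the induction step, $c_{\ell,r}$ turns on one step after $e_{\ell-1}$ in round $r$. If $r<Q$, one further step clears the lower levels and turns on $c'_{\ell,r}$, which ends the reset and starts the next round. Thus $T_\ell=Q(T_{\ell-1}+2)-1\ge Q^\ell$, and the claim follows. In particular, resets are never negative along the run.

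The first off-phase of $e_0$ loads the initial tape into $U$. In each on-phase, $V$ records the neighborhoods in $U$ while $U$ is cleared. In the next off-phase, $U$ receives the next tape while $V$ is cleared. Only the first step of a phase changes these nodes. Hence the first $Q^j$ tapes appear in $U$, and the chain $(f_r)$ turns on exactly when one of them accepts. After the clock and this chain finish, the state is constant. This proves (c) and (d). □

### A.2 Proof of Lemma 2: Calibration

Let $S_j$ be the least integer such that $(3/4)^{S_j}$ is at most the smallest size in $\mathcal T_j$. Put

$$P=\big\lceil10^5\Lambda^3\nu_0^3\max_jS_j/\eta\big\rceil,\qquad\varepsilon=P^{-5},\qquad\Delta_k=P^{-3}(3/4)^{k-1}.$$

**Construction.** The network has one module for each $\mathcal T_j$. Fix $j$ and write $S=S_j$. The fine nodes of the module are the nodes of $\mathcal T_j$, with

$$W_{il}=\psi_{il}D_i/D_l,\qquad a_i=200\Delta_1,\qquad b_i=2\Delta_1 .$$

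Calibration has stages $k=1,\dots,S$. In each stage, every fine node undergoes a *field test*, with unit $u=\Delta_k$, and a *gap test*, with unit $u=100\Delta_k$. The tests are consecutive, and each takes three steps: *set*, *compare* and *read*. They begin at local time 1. One final set step follows them, and the next local time is called $T$.

We describe a coarse node by its constant gap and its *input* $h_i-x_i$.

- *Timers* $1,\dots,T$ have gap 1. Timer $r>1$ has input $(x_{\text{timer }r-1}-1/2)/P$. The first timer has input $1/(2P)$ in module 1. In later modules its input is $(x_{\rm end}-D_{\rm end}/2)/P$, using the previous module's end node. The *pulse* at local time $r$ is $x_{\text{timer }r}-x_{\text{timer }r+1}$. Its nominal value is one at that time and zero otherwise.
- One *relay* has gap $1/P$. Its input is $-2/P$ plus $4/P$ times the sum of all compare pulses. It enters every fine gap with weight $1/P$.
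- Each test of node $i$ has a *bit* with gap 1 and input
$$\frac{x_i-P^{-2}/2}{P}-\frac4P\,(1-\text{its read pulse}).$$
The bit enters $h_i$ for a field test, or $g_i$ for a gap test, with weight $-u$.

Each set pulse of stage $k$ enters all fine fields with weight $-10^3\nu_0\Delta_k$, except that the sign is positive for the node undergoing a gap test. The final set pulse uses $-10^3\nu_0\Delta_{S+1}$. Each compare pulse enters the tested field with weight $-2u$. Finally, timer $T$ adds weight $D_i$ to $g_i$ and weight $\theta_iD_i$ to $h_i$.

Fine columns have sum at most $1/50+(2S+1)/P$. The last weights added to timer $T$ sum to at most $1/20$. All other contributions to a coarse column total at most $(\nu_0+20)/P$. Thus (4) holds. The network has polynomial bit length.

**Coarse nodes.** We verify the intended behavior by induction on time. Distortion and the error in (6) change a coarse field by at most $20\varepsilon$, whereas each coarse decision below has margin at least $P^{-3}/3$.

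Once the first timer fires, the timers therefore turn on successively and stay on. The relay is on exactly at read steps. A bit can be triggered only at its own read step, and then stays on. The relay's position returns *exactly* to zero after each read.

Before local time $T$, the bounds below keep all fine positions under $2P^{-2}<D_{\rm end}/4$ in absolute value. The next module thus waits for the end node of the calibrated system. By Lemma 1(c), module $j$ operates only at times with $t+1\ge Q^{j-1}$. By Lemma 1(b), its errors then satisfy

$$|\mathrm{err}_i(t)|\le\varepsilon\Lambda^{1-j}\le\Delta_{S+1}/100 .\tag{11}$$

**Calibration invariant.** Let $r_i^g$ be the distorted gap of node $i$, evaluated with the relay off. Let $r_i^h$ be its distorted field, evaluated with the relay and all fine nodes off, minus the nominal contribution of the current pulse. Both depend only on the timers and bits. We claim that at the start of stage $k$,

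$$r_i^h\in[\Delta_k,3\Delta_k],\qquad r_i^g\in[100\Delta_k,300\Delta_k].\tag{12}$$

This holds for $k=1$ by the choice of $a_i$ and $b_i$.

The weights from the timers and bits of stage $k$ into fine nodes total at most $P\Delta_k$ in absolute value. Hence, apart from the intended subtraction of $u$ by its own bit, each residual drifts by at most

$$6\varepsilon P\Delta_k\le\Delta_k/100$$

during the stage. This includes imperfect cancellation of pulses and the effect of the terms $\beta_lg_l$.

Consider a test of node $i$ with unit $u$ and residual $r$. Inductively, every residual lies between $0.9$ and $3.1$ times its own unit.

*Set.* Without the pulse, every fine field has absolute value below $900\nu_0\Delta_k$, whatever the fine state. So the next fine state is all off, except that $i$ is on in a gap test.

*Compare.* The field of $i$ is $r_i^h-2u$ in a field test. In a gap test it is $r_i^h+(1\pm\varepsilon)r_i^g-2u$. Including (11), in both cases it is within $0.04u$ of $r-2u$. Thus $i$ is on at the read step only if $r\ge1.96u$, and off only if $r\le2.04u$.

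*Read.* The relay raises the gap by approximately $P^{-2}$. The position $x_i$ is within $P^{-2}/10$ of $z_iP^{-2}$, regardless of the other fine nodes. So the bit records $z_i$.

If the bit turns on, $u$ is subtracted from a residual in $[1.96u,3.01u]$. Otherwise the residual lies in $[0.99u,2.04u]$. In either case it ends the stage in

$$[0.9u,\,2.1u]\subset\big[\tfrac34u,\,\tfrac94u\big].$$

This proves (12) for $k+1$, and shows that the gaps stay positive.

**Execution.** The final set step makes all fine nodes off at local time $T$. From then on the module's coarse nodes are constant, and

$$g_i=(1\pm3\varepsilon)D_i+r_i^g,$$

where the residuals are taken at the end of calibration. Since $W_{il}D_l=\psi_{il}D_i$, in every fine state we have

$$\Big|\frac{h_i+\mathrm{err}_i}{D_i}-\Big(z_i+\theta_i+\sum_{l\neq i}\psi_{il}z_l\Big)\Big|\le6\varepsilon(5+3\nu_0)+\frac{2\cdot10^3\nu_0\Delta_{S+1}}{D_i}<\frac\eta4 .$$

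The last inequality uses $\Delta_{S+1}\le P^{-3}D_i$. By Lemma 1(a), the fine nodes execute $\mathcal T_j$ exactly. Its end node then starts the next module.

The last module changes state at least $Q^L\ge2^n$ times. All final fields have the required strict signs. Lemma 1(d) and the formula for $g_i$ give (c). □

### A.3 Proof of Theorem 2: The rounded hinge

**Descent.** Up to a constant, $\tilde F_t$ majorizes $F$ and agrees with it at $\mathbf M^t$. Strong convexity gives

$$F(\mathbf M^{t+1})\le F(\mathbf M^t)-\frac\lambda2\|\overline{\mathbf M}^{t+1}-\mathbf M^t\|_F^2+\frac{\delta_t^2}2,\qquad\|\mathbf M^{t+1}-\overline{\mathbf M}^{t+1}\|_F\le\frac{\delta_t}{\sqrt\lambda}.$$

We have $F(0)\le2K$ and $F(\mathbf M)\ge\lambda\|\mathbf M\|_F^2/2$. With $R=\sqrt{6K/\lambda}$, it follows that

$$\|\mathbf M^t\|_F\le R,\qquad\sum_t\|\overline{\mathbf M}^{t+1}-\mathbf M^t\|_F^2\le R^2.\tag{13}$$

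**General position.** Put $R_X=1+\sigma\sqrt{3Nd/\pi}$ and $\mu=\sigma\pi/(3(5N)^4)$. For a sufficiently small inverse polynomial $\zeta$, each of the following fails with probability at most $\pi/3$.

(i) All $\|\mathbf X_i\|_F\le R_X$.

(ii) $\|\sum_ic_i\mathbf X_i\|_F\ge\mu$ for every nonzero $c\in\{-2,\dots,2\}^N$ with at most $4d$ nonzero entries.

(iii) If (i) holds, then for every class $k$ and every $\|\mathbf B\|_F\le R$, fewer than $2d$ of the scores $\langle\mathbf B,\mathbf X_i\rangle$ lie within $2\zeta R_X$ of the truncation threshold of $(i,k)$.

Statement (i) follows from Markov's inequality. For (ii), there are at most $(5N)^{4d}$ vectors $c$, and each fails with probability at most $(\mu/\sigma)^d$.

For (iii), take a $\zeta$-net of the ball with at most $(3R/\zeta)^d$ points. A violation gives a net point with $2d$ scores within $3\zeta R_X$ of their thresholds. All thresholds have absolute value at least $1/K$, so for small $\zeta$ that point has norm at least $1/(2KR_X)$. By independence, the failure probability is at most

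$$KN^{2d}\Big(\frac{3R}\zeta\Big)^d\Big(\frac{6KR_X^2\zeta}\sigma\Big)^{2d}=K\Big(\frac{108RN^2K^2R_X^4\,\zeta}{\sigma^2}\Big)^d\le\frac\pi3 .$$

**Counting changes.** Assume (i)–(iii). Call $t$ *quiet* if $t\ge1/(\zeta\sqrt\lambda)$ and both $\|\overline{\mathbf M}^t-\mathbf M^{t-1}\|_F$ and $\|\overline{\mathbf M}^{t+1}-\mathbf M^t\|_F$ are at most $\zeta$. By (13), only polynomially many times are not quiet.

At a quiet time, $\|\mathbf M^t-\mathbf M^{t-1}\|_F$ and $\|\overline{\mathbf M}^{t+1}-\overline{\mathbf M}^t\|_F$ are at most $2\zeta$. The smooth part of $\Phi$ has a gradient with Lipschitz constant $L_0=1+KR_X^2/\vartheta$. Subtracting the optimality conditions of the two subproblems gives, for small $\zeta$,

$$\|\mathbf G^t-\mathbf G^{t-1}\|_F\le2\zeta(L_0+1)+2\lambda\tau\sqrt{Kd}<\frac\mu{4N}.\tag{14}$$

Suppose that the pattern changes at this time. Write

$$\mathbf G^t-\mathbf G^{t-1}=\frac1{2N}\sum_{i,k}c_{ik}\,\mathbf w_k\otimes\mathbf X_i,\qquad c_{ik}\in\{0,\pm1\}.$$

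By (iii), each column of $c$ has fewer than $2d$ nonzero entries. A nonzero $c_{ik}$ has the sign of the change in $u_{ik}$. Since $\sum_ku_{ik}=0$, a nonzero row cannot be constant, so some two columns $k,l$ differ.

Contracting the last display with $\mathbf w_k-\mathbf w_l$, whose norm is at most 2, gives

$$\frac{K}{2N(K-1)}\sum_i(c_{ik}-c_{il})\mathbf X_i .$$

By (ii), $\|\mathbf G^t-\mathbf G^{t-1}\|_F\ge\mu/(4N)$, which contradicts (14). Hence the pattern changes only at times that are not quiet. □
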